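\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,lmodern}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\journal{}
\newtheorem{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\fmax}{f_{\max}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{frontmatter}
\title{Sharp Wasserstein rates for the empirical measure of a $k$-wise independent sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
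Consider a density bounded from above and from below on the flat torus of dimension $d\geq 2$. For every fixed $k\geq 2$ and every $1\leq p\leq\infty$, we find the worst-case rate of convergence in $W_p$ of the empirical measure of a sample which is only $k$-wise independent. For $d\geq 3$, the rate $n^{-1/d}$ is guaranteed if and only if $p<d\lfloor k/2\rfloor$. A factor $(\log n)^{1/p}$ is lost at the threshold and a power of $n$ beyond it, and no other estimator does better uniformly over such densities. We also find the minimax exponent for H\"older densities bounded from above and from below.
\end{abstract}
\end{frontmatter}

Let $\Omega=\R^d/\Z^d$ be the flat torus, with distance $\rho$. For $1\leq p\leq\infty$, the Wasserstein distance between two probability measures on $\Omega$ is
\begin{equation}
W_p(\mu,\nu)\defeq\inf_{\pi}\|\rho\|_{L_p(\pi)},
\end{equation}
where $\pi$ runs over the transport plans between $\mu$ and $\nu$. Fix $0<\fmin\leq 1\leq\fmax$, and write $\PP_0$ for the class of probability measures whose density lies between these two numbers.

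Let $\mu_n$ be the empirical measure of points $X_1,\dots,X_n$ of law $\mu\in\PP_0$. If the points are independent and $p<\infty$, then $\E W_p(\mu_n,\mu)$ is at most of order $n^{-1/d}$ for $d\geq 3$ and $(\log n/n)^{1/2}$ for $d=2$. These are the rates of optimal matching \cite{akt,ledoux}, and Divol \cite{divol} gave a short Fourier analytic proof of them on $\PP_0$. For $p=\infty$ and $d\geq 3$, the rate is $(\log n/n)^{1/d}$ \cite{trillos}.

The known proofs use little of the independence. Say that $X_1,\dots,X_n$ is a \emph{$k$-wise independent sample} of law $\mu$ if any $k$ of the points are i.i.d.\ of law $\mu$, and set throughout
\[ r\defeq\lfloor k/2\rfloor . \]
Bobkov and Ledoux \cite{bobkov} observed that pairwise independence is enough for $p=1$; see \cite{borda} for $p=2$ under weak dependence. The dyadic bounds of \cite{fournier,weedbach} need only variances, and give the rate $n^{-1/d}$ for $p<d/2$. In \cite{divol}, independence enters only through a $p$th moment, so that this proof covers $k$-wise independent samples when $p\leq 2r$. We know of no earlier result beyond these ranges, and of no example showing that some restriction on $p$ is needed.

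In this note we determine how far the theorem of \cite{divol} extends. Let $\mathcal E_n(\mu)$ be the supremum of $\E W_p(\mu_n,\mu)$ over all $k$-wise independent samples of law $\mu$ and size $n$. All estimates below are for $n$ large enough. Unless stated otherwise, constants may depend on the fixed parameters, but not on $n$ or $\mu$.

\begin{thm}\label{thm:emp}
Let $d\geq 2$, $k\geq 2$ and $1\leq p\leq\infty$. For every $\mu\in\PP_0$,
\begin{equation}
\mathcal E_n(\mu)\asymp\begin{cases}
n^{-1/d}&\text{ if } d\geq 3 \text{ and } p<rd,\\
(\log n)^{1/p}n^{-1/d}&\text{ if } d\geq 3\text{ and } p=rd,\\
(\log n)^{1/2}n^{-1/2}&\text{ if } d=2\text{ and } p\leq 2r,\\
n^{-\frac{r}{r+1}\left(\frac1p+\frac1d\right)}&\text{ if } p>rd.
\end{cases}
\end{equation}
\end{thm}

Thus the range $p\leq 2r$ cannot be improved in the plane, whereas for $d\geq3$ it can be enlarged to $p<rd$ and no further. In particular, for $d\geq 3$, pairwise independence guarantees the rate $n^{-1/d}$ exactly when $p<d$, and three-wise independence guarantees nothing more. The same method handles growing $k$.

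\begin{cor}
Let $d\geq 3$, $p=\infty$, $\mu\in\PP_0$ and $2\leq k=k(n)\leq n$. Then $\mathcal E_n(\mu)=O((\log n/n)^{1/d})$ if and only if $\liminf k(n)/\log n>0$.
\end{cor}

One may ask whether a better estimator could avoid these losses. We answer this for densities of any regularity $s\geq 0$. Fix $L>0$. For $s>0$, let $\PP_s$ be the set of measures in $\PP_0$ whose density has derivatives of order $\lceil s\rceil-1$ that are H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$. Define
\[ \RR_n\defeq\inf_{\hat\mu}\sup\E W_p(\hat\mu,\mu), \]
where $\hat\mu$ is any estimator, and the supremum is over $\mu\in\PP_s$ and over the $k$-wise independent samples of law $\mu$. For independent samples, $d\geq 3$ and $p<\infty$, the minimax rate is $n^{-(s+1)/(2s+d)}$; see \cite{nwb} and \cite[Remark 2]{divol}. Set
\begin{equation}
p_s\defeq r\,\frac{2s+d}{s+1},\qquad
v_n\defeq\begin{cases}
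n^{-\frac{s+1}{2s+d}}&\text{ if } p\leq p_s,\\[2pt]
n^{-\frac{s+1+d/p}{2s+d+d/r}}&\text{ if } p>p_s.
\end{cases}
\end{equation}

\begin{thm}\label{thm:minimax}
Let $d\geq 2$, $k\geq 2$, $s\geq 0$, $1\leq p\leq\infty$ and $\fmin<1<\fmax$.
\begin{enumerate}
\item[(i)] If $p>p_s$, or if $d\geq 3$ and $p<p_s$, then $\RR_n\asymp v_n$.
\item[(ii)] If $d\geq 3$ and $p=p_s$, then $v_n\lesssim\RR_n\lesssim(\log n)^{1/p}v_n$. For $s=0$, the upper bound is the exact order.
\item[(iii)] If $d=2$ and $p\leq p_s=2r$, then $v_n\lesssim\RR_n\lesssim(\log n)^{1/2}v_n$.
\end{enumerate}
\end{thm}

For $d\geq 3$, the empirical measure is therefore minimax on $\PP_0$ for every $k$ and $p$. In these dimensions $p_s$ decreases from $rd$ to $2r$ as $s$ grows, so that the faster rates of smoother densities require more independence.

As in \cite{divol}, the upper bounds compare $W_p$ with a negative Sobolev norm \cite{peyre}. We apply the comparison after a stopping time, which truncates the fluctuations at each scale and lets $2r$ moments control exponents $p>2r$. For the lower bounds, we send the points down the dyadic tree using the $k$-wise independent bits of Alon, Babai and Itai \cite{abi}, so as to leave holes at many scales. The idea of defeating limited independence by unbalanced splits in a tree was used by P\u{a}tra\c{s}cu and Thorup \cite{patrascu} in the analysis of hashing.

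\section*{The proof of Theorem \ref{thm:emp}}

We write $|A|$ for the volume of a set, $\#A$ for its cardinality, and $\|\cdot\|_p$ for the norm of $L_p(\Omega)$. The cubes of level $j$ are the $2^{jd}$ half-open dyadic cubes of side $2^{-j}$. Each has $2^d$ children, and $Q_j(x)$ is the one containing $x$. The first two lemmas are known; for the first, see \cite{peyre,ledoux,bordacuenin}.

\begin{lem}\label{lem:flow}
Let $\mu,\nu$ have densities $f,g$, with $g-f=\dv V$ for a bounded vector field $V$. If $f\geq a>0$ and $p<\infty$, then $W_p(\mu,\nu)\leq pa^{1/p-1}\|V\|_p$. If also $g\geq a$, then $W_p(\mu,\nu)\leq a^{1/p-1}\|V\|_p$ for all $p\leq\infty$.
\end{lem}
\begin{proof}
The path $f_t=(1-t)f+tg$ solves the continuity equation with velocity $-V/f_t$. By the Benamou--Brenier formula,
\[ W_p(\mu,\nu)\leq\int_0^1\Big(\int|V|^pf_t^{1-p}\Big)^{1/p}\dd t. \]
Use $f_t\geq(1-t)a$ or $f_t\geq a$, and let $p\to\infty$ for the last case.
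\end{proof}

\begin{lem}\label{lem:moment}
For a $k$-wise independent sample and a bounded function $g$, we have, with an absolute constant $C$,
\[ \left(\E\Big|\int g\,\dd(\mu_n-\mu)\Big|^{2r}\right)^{1/(2r)}\leq C\Big(\frac rn\int g^2\dd\mu\Big)^{1/2}+C\frac rn\|g\|_\infty. \]
\end{lem}
\begin{proof}
Expanding the power shows that the left-hand side is the same as for an independent sample. The bound is then the moment form of Bernstein's inequality \cite[Chapter 2]{blm}.
\end{proof}

We now give the truncated version of Lemma \ref{lem:flow}.

\begin{lem}\label{lem:trunc}
Let $\mu\in\PP_0$, let $\nu$ be a probability measure, and put $\sigma=\nu-\mu$. Let $t_j(x)$ be the maximum of $|\sigma(Q')|/|Q'|$ over the children $Q'$ of $Q_j(x)$. For every $J\geq 0$ and $1\leq p\leq\infty$,
\begin{equation}
W_p(\nu,\mu)\leq C2^{-J}+C\Big\|\sum_{0\leq j<J}2^{-j}\min(1,t_j)\Big\|_p,
\end{equation}
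where $C$ depends only on $d,\fmin,\fmax$.
\end{lem}
\begin{proof}
Call $T$ the function inside the norm. Starting from $\Omega$, subdivide a cube of level $j$ whenever $j<J$ and $t_j\leq\fmin/2$ on it. Let $\mathcal T$ be the set of subdivided cubes and $\mathcal S$ the resulting partition. Every $Q\in\mathcal S$ satisfies $|\sigma(Q)|\leq\fmin|Q|/2$. Hence, if $f$ is the density of $\mu$,
\[ g\defeq f+\sum_{Q\in\mathcal S}\frac{\sigma(Q)}{|Q|}\one_Q\geq\fmin/2 \]
is the density of a measure $\tilde\nu$ which gives the same mass as $\nu$ to each $Q\in\mathcal S$. The side $\ell(x)$ of the cube of $\mathcal S$ containing $x$ is at most $2^{-J}+2T(x)/\fmin$, and $g\leq\fmax+1$. Moving mass inside each cube gives
\[ W_p(\nu,\tilde\nu)\leq C\|\ell\|_p\leq C2^{-J}+C\|T\|_p. \]

Next, $g-f=\sum_{Q\in\mathcal T}D_Q\sigma$, where
\[ D_Q\sigma\defeq\sum_{Q'\text{ child of }Q}\frac{\sigma(Q')}{|Q'|}\one_{Q'}-\frac{\sigma(Q)}{|Q|}\one_Q. \]
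Suppose that $Q$ has level $j$, and take the origin at its lowest corner. Let $u_i$ be the average of $D_Q\sigma$ over the last $d-i$ variables in $Q$, so that $u_0=0$ and $u_d=D_Q\sigma$. Let $V_Q\sigma$ be the field which vanishes outside $Q$ and whose $i$th component in $Q$ is
\[ \int_0^{x_i}(u_i-u_{i-1})(x_1,\dots,x_{i-1},y)\,\dd y. \]
This component vanishes on both faces orthogonal to the $i$th axis. Therefore, in the sense of distributions on $\Omega$,
\begin{equation}\label{eq:field}
\dv V_Q\sigma=D_Q\sigma,\qquad |V_Q\sigma|\leq C2^{-j}\|D_Q\sigma\|_\infty\one_Q.
\end{equation}
For $Q\in\mathcal T$, we have $\|D_Q\sigma\|_\infty\leq 2t_j=2\min(1,t_j)$ on $Q$. So $g-f$ is the divergence of a field bounded by $CT$, and the second part of Lemma \ref{lem:flow} gives $W_p(\tilde\nu,\mu)\leq C\|T\|_p$.
\end{proof}

The next lemma sums the scales. It is stated for all $s\geq 0$ so as to serve for both theorems.

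\begin{lem}\label{lem:sum}
Let $d\geq 2$ and $2r<p\leq\infty$, and let $J$ be the largest integer with $2^{J(2s+d)}\leq n$. Let $t_0,\dots,t_J$ be nonnegative random functions such that
\begin{equation}\label{eq:hyp}
\E\|t_j\|_{2r}^{2r}\lesssim(2^{jd}/n)^r,\qquad \|t_j\|_p\lesssim 2^{jd\left(\frac1{2r}-\frac1p\right)}\|t_j\|_{2r}.
\end{equation}
Put $u_j=2^{-j}\min(2^{-js},t_j)$. Then $\E\|\sum_{j=0}^Ju_j\|_p$ is at most of order $v_n$ if $p\neq p_s$, and $(\log n)^{1/p}v_n$ if $p=p_s$.
\end{lem}
\begin{proof}
Let $\alpha=s+1+d/p$ and $\beta=2s+d+d/r$. The inequality $\min(a,t)^p\leq a^{p-2r}t^{2r}$ and the first hypothesis give
\begin{equation}\label{eq:fine}
\E\|u_j\|_p\lesssim 2^{-j(s+1)}\big(2^{j(2s+d)}/n\big)^{r/p}=2^{-j\alpha}\big(2^{j\beta}/n\big)^{r/p},
\end{equation}
which is also clear for $p=\infty$. Using $u_j\leq 2^{-j}t_j$ and both hypotheses, we obtain instead
\begin{equation}\label{eq:coarse}
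\E\|u_j\|_p\lesssim 2^{-j\alpha}\big(2^{j\beta}/n\big)^{1/2}.
\end{equation}
The exponent of $2^j$ in \eqref{eq:fine} is $(s+1)(p_s/p-1)$. If $p<p_s$, the sum of these bounds is of the order of the last one, that is $2^{-J(s+1)}\asymp v_n$.

If $p>p_s$, then \eqref{eq:fine} decreases geometrically in $j$. The bound \eqref{eq:coarse} increases geometrically, because $\beta/2-\alpha=d/2-1+d(\frac1{2r}-\frac1p)>0$. Using \eqref{eq:coarse} when $2^{j\beta}\leq n$ and \eqref{eq:fine} otherwise gives a sum of order $n^{-\alpha/\beta}=v_n$.

If $p=p_s$, then $d\geq 3$, since $p>2r$. We argue pointwise, in the manner of Hedberg \cite{hedberg}. With $M=\max_{j\leq J}2^{-jd/2}t_j$,
\[ \sum_{j=0}^Ju_j\leq\sum_{j\in\Z}\min\big(2^{-j(s+1)},2^{j(d/2-1)}M\big)\lesssim M^{\frac{2(s+1)}{2s+d}}=M^{2r/p}. \]
Moreover $\E\int M^{2r}\leq\sum_j2^{-jdr}\E\|t_j\|_{2r}^{2r}\lesssim(J+1)n^{-r}$, and $n^{-r/p}=v_n$. Jensen's inequality completes the proof.
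\end{proof}

\paragraph{Upper bound} Take $s=0$, $J$ as in Lemma \ref{lem:sum}, and $t_j$ as in Lemma \ref{lem:trunc} with $\nu=\mu_n$. Lemma \ref{lem:moment}, applied to the functions $\one_{Q'}/|Q'|$, gives
\begin{equation}\label{eq:tj}
\big(\E\|t_j\|_{2r}^{2r}\big)^{1/(2r)}\leq C(r2^{jd}/n)^{1/2}+Cr2^{jd}/n,
\end{equation}
with $C$ independent of $r$. This implies the first condition in \eqref{eq:hyp}. The second holds with constant $1$, since $t_j$ is constant on the cubes of level $j$. Lemmas \ref{lem:trunc} and \ref{lem:sum} now prove the upper bound for $p>2r$. For $d\geq 3$ and $p\leq 2r$, bound $W_p$ by $W_{p'}$ with $2r<p'<rd$.

There remains the case $d=2$, $p\leq 2r$, which is the one covered by the argument of \cite{divol}. Here is a version of it in our notation. We may take $p=2r$. Let $f_J$ and $g_J$ be the histograms of $\mu$ and $\mu_n$ on the cubes of level $J$. They are within $C2^{-J}$ of these measures for $W_p$, and $f_J\geq\fmin$. By \eqref{eq:field} and linearity, $g_J-f_J=\dv V$, where
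\[ V(x)=\int G(x,y)\,\dd(\mu_n-\mu)(y),\qquad G(x,y)\defeq\sum_{j<J}(V_{Q_j(x)}\delta_y)(x). \]
We have $|G(x,y)|\lesssim\sum_{j<J}2^j\one_{Q_j(x)}(y)$, and this sum is at most twice its largest term. Hence $|G|\lesssim\sqrt n$ and $\int|G(x,y)|^2\dd\mu(y)\lesssim J$. Lemma \ref{lem:moment} gives $\E\|V\|_{2r}^{2r}\lesssim(\log n/n)^r$, and we conclude by the first part of Lemma \ref{lem:flow}.

\paragraph{Bits that often vanish together} Let $\kappa(m)$ be the largest probability with which $m$ fair bits, any $k$ of them independent, can all be zero. The maximum is attained, $\kappa$ is nonincreasing, and we set $\kappa(0)=1$. Bits achieving the maximum will be called \emph{extremal}. Sharp estimates of $\kappa$ are given in \cite{pyy}. We only need the two classical bounds below, which come from \cite{abi} and from the Gilbert--Varshamov argument.

\begin{lem}\label{lem:bits}
For $m\geq1$, $\kappa(m)\geq\frac12(2m)^{-r}$. For $m\geq k$, $\kappa(m)\geq\frac12(em/k)^{-k}$.
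\end{lem}
\begin{proof}
Suppose that $w_1,\dots,w_m\in\F_2^D$ and that any $k$ of them are linearly independent. Their images under a uniformly random linear form are $k$-wise independent fair bits, and they all vanish with probability at least $2^{-D}$.

For the first bound, choose distinct nonzero elements $z_i$ in a field $F$ of characteristic $2$ with $m<\#F\leq 2m$. Set $w_i=(1,z_i,z_i^3,\dots,z_i^{2r-1})\in\F_2\times F^r$. Suppose that a nonempty family of at most $2r+1$ of these vectors has sum zero. Its size is even, hence at most $2r$. By squaring, the power sums of the corresponding $z_i$ vanish at all orders $1,\dots,2r$. This contradicts the invertibility of a Vandermonde matrix.

For the second bound, let $2^D$ be the first power of two exceeding $(em/k)^k$. As $\sum_{i\leq k}\binom mi<2^D$, we can choose the $w_i$ one by one, avoiding all sums of fewer than $k$ earlier vectors.
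\end{proof}

We will use the following count three times. When $n$ indices are distributed among $N$ cubes, at least half of the cubes receive at most $2n/N$ indices. Call these cubes \emph{light}. Suppose that cubes are selected independently, each light cube with probability at least $\eps$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\Prob\big(\text{more than } N\eps/4 \text{ cubes are selected}\big)\geq\frac14\cdot\frac{N\eps}{2+N\eps}.
\end{equation}

\paragraph{Lower bound} Let $J$ be the largest integer with $2^{Jd}\leq n$, and put $m_j=n2^{-jd}$. For a cube $Q$, let $\gamma_Q$ be the law on its children given by the weights $\mu(Q')/\mu(Q)$, and let $Q^*$ be a child of smallest weight. Let $\gamma_Q^0$ be $\gamma_Q$ conditioned on avoiding $Q^*$. Since $\gamma_Q(Q^*)\leq 1/2$, we can write $\gamma_Q=\frac12(\gamma_Q^0+\gamma_Q^1)$ for a probability measure $\gamma_Q^1$.

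Place the indices $1,\dots,n$ in $\Omega$, and perform the following step for $j=0,\dots,J$.
\begin{quote}
In each cube $Q$ of level $j$, give extremal bits to the indices which are in $Q$, using fresh and independent randomness for each cube. Then move every index with bit $b$ to a child drawn from $\gamma_Q^b$, independently of the others.
\end{quote}
At the end, draw the points $X_i$ independently, each from $\mu$ conditioned on the cube reached by $i$.

Fix $k$ indices. At each step, conditionally on the past, their bits are independent and fair. Hence they move independently, each according to the law $\gamma_Q$ of its current cube. It follows that the sample is $k$-wise independent of law $\mu$.

Let $\ZZ_j$ be the set of cubes of level $j$ in which no bit equals $1$. For $Q\in\ZZ_j$, the child $Q^*$ contains no sample point. Let $\Delta(x)$ be the distance from $x$ to the sample. Then $\Delta\geq 2^{-j-3}$ on the cube with the same center as $Q^*$ and half its side. Since $W_p(\mu_n,\mu)\geq\|\Delta\|_{L_p(\mu)}$, we obtain for $p<\infty$
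\begin{equation}\label{eq:holes}
W_p^p(\mu_n,\mu)\geq\frac12\sum_{j=0}^J2^{-(j+3)p}\mu(\Delta\geq 2^{-j-3})\gtrsim\sum_{j=0}^J2^{-j(p+d)}\#\ZZ_j.
\end{equation}
Likewise, $W_\infty(\mu_n,\mu)\geq 2^{-j-3}$ as soon as $\ZZ_j$ is not empty.

Let $I$ be the set of levels with $1\leq m_j\leq n^{1/(r+1)}$. Then $\#I\asymp\log n$, and $2^{jd}m_j^{-r}\geq1$ for $j\in I$. Apply Lemma \ref{lem:bits} and \eqref{eq:pz} conditionally on the steps before $j$. We find that, for each $j\in I$, the event
\[ A_j\defeq\{\#\ZZ_j\geq c2^{jd}m_j^{-r}\} \]
has probability at least $c$. On $A_j$, the $j$th term of \eqref{eq:holes} is at least $c2^{-jp}m_j^{-r}$.

The choice $j=J$ gives $\E W_p\gtrsim n^{-1/d}$. For $j=\min I$, we have $m_j^r\asymp 2^{jd}\asymp n^{r/(r+1)}$, which gives
\[ \E W_p(\mu_n,\mu)\gtrsim 2^{-j(1+d/p)}\asymp n^{-\frac r{r+1}\left(\frac1p+\frac1d\right)}, \]
also when $p=\infty$. If $p=rd$, then $2^{-jp}m_j^{-r}=n^{-r}$ at every level. Let $Z\in[0,1]$ be the proportion of the levels $j\in I$ for which $A_j$ occurs. As $\E Z^{1/p}\geq\E Z\geq c$,
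\begin{equation}\label{eq:crit}
\E W_p(\mu_n,\mu)\gtrsim(n^{-r}\#I)^{1/p}\,\E Z^{1/p}\gtrsim(\log n)^{1/p}n^{-1/d}.
\end{equation}

Finally, let $d=2$ and $p\leq 2r$. Here an independent sample suffices. Let $\|\cdot\|_*$ be the norm dual to the Lipschitz seminorm. The theorem of \cite{akt} states that $\E\|\sum_{i\leq m}(\delta_{Y_i}-\delta_{Y'_i})\|_*\gtrsim(m\log m)^{1/2}$ for independent uniform points in the square. This also holds on the torus, which folds onto the square by a $2$-Lipschitz map preserving the uniform law. Write $\mu$ as a mixture in which the uniform law has weight $\fmin$. Take two independent i.i.d.\ samples $(X_i)$, $(X_i')$, and let $H$ be the set of indices for which both points come from the uniform component. Conditionally on $H$ and on the points indexed by $H$, the other differences $\delta_{X_i}-\delta_{X'_i}$ are centered. By Jensen's inequality,
\[ 2n\,\E W_1(\mu_n,\mu)\geq\E\Big\|\sum_{i\in H}(\delta_{X_i}-\delta_{X_i'})\Big\|_*\gtrsim(n\log n)^{1/2}, \]
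as $\#H$ is binomial with parameters $n$ and $\fmin^2$. This proves Theorem \ref{thm:emp}.

\paragraph{Proof of the corollary} If $k\geq c\log n$, decrease $k$ so that $r\asymp\log n$. Let $J$ be the largest integer with $r2^{Jd}\leq n$. For $j\leq J$ we have $\|t_j\|_\infty\leq n^{1/(2r)}\|t_j\|_{2r}$, and $n^{1/(2r)}$ is bounded. Lemma \ref{lem:trunc} and \eqref{eq:tj} give
\[ \E W_\infty(\mu_n,\mu)\lesssim 2^{-J}+\sum_{j<J}2^{-j}(r2^{jd}/n)^{1/2}\lesssim(\log n/n)^{1/d}. \]

Conversely, suppose that $k/\log n\to0$ along a subsequence. Fix $A>1$ and choose $j$ with $A\log n\leq m_j<2^dA\log n$. By the second bound of Lemma \ref{lem:bits}, a light cube belongs to $\ZZ_j$ with probability at least $\frac12(2em_j/k)^{-k}=n^{-o(1)}$. There are $n^{1-o(1)}$ cubes of level $j$. Hence $\ZZ_j$ is nonempty with probability tending to $1$, and then $W_\infty(\mu_n,\mu)\geq\frac18(A\log n/n)^{1/d}$. As $A$ is arbitrary, the claim follows.

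\section*{The proof of Theorem \ref{thm:minimax}}

\paragraph{Upper bound} Theorem \ref{thm:emp} covers the case $s=0$ and case (iii). By monotonicity in $p$, we may therefore assume $s>0$ and $p>2r$. We identify measures with their densities.

Let $\chi$ be smooth, real, even, supported in $\{1/2\leq|\xi|\leq2\}$, and such that $\sum_{j\geq0}\chi(2^{-j}\xi)=1$ for $|\xi|\geq1$. Let $\Phi$ be the Schwartz vector field on $\R^d$ with Fourier transform $\chi(\xi)\xi/(2\pi i|\xi|^2)$, and let $\Phi_j$ be the periodization of $2^{jd}\Phi(2^j\cdot)$. Then $\|\Phi_j\|_1\lesssim1$ and $\|\Phi_j\|_\infty\lesssim2^{jd}$. All the moments of $\Phi$ vanish, so Taylor's formula gives $\|\Phi_j*f\|_\infty\lesssim2^{-js}$ for $f\in\PP_s$. Comparing Fourier coefficients, we see that
\[ g-f=\dv\sum_{j\geq0}2^{-j}\Phi_j*(g-f)\qquad\text{for } f,g\in\PP_s. \]
With $J$ as in Lemma \ref{lem:sum}, define for a signed measure $\sigma$
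\[ \mathcal N(\sigma)\defeq\Big\|\sum_{j=0}^J2^{-j}\min\big(2^{-js},|\Phi_j*\sigma|\big)\Big\|_p. \]
This functional is even and subadditive. For $\sigma=g-f$, the truncation changes each term by at most a constant factor. Lemma \ref{lem:flow} thus gives
\begin{equation}\label{eq:N}
W_p(f,g)\lesssim 2^{-J(s+1)}+\mathcal N(g-f)\qquad\text{for } f,g\in\PP_s.
\end{equation}

We use a minimum distance estimator. Fix a sequence which is dense in $\PP_s$ for the uniform norm, and let $\hat f$ be its first term such that $\mathcal N(\mu_n-\hat f)\leq\inf_{g\in\PP_s}\mathcal N(\mu_n-g)+1/n$. If $f$ is the density of $\mu$, then
\[ \mathcal N(\hat f-f)\leq2\mathcal N(\mu_n-\mu)+1/n. \]
The functions $t_j=|\Phi_j*(\mu_n-\mu)|$ satisfy \eqref{eq:hyp}. The first condition follows from Lemma \ref{lem:moment}, since $\int|\Phi_j(x-y)|^2\dd\mu(y)\lesssim2^{jd}$. The second is Nikolskii's inequality for trigonometric polynomials of degree at most $2^{j+1}$. We conclude by Lemma \ref{lem:sum} and \eqref{eq:N}, noting that $2^{-J(s+1)}+1/n\lesssim v_n$.

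\paragraph{Lower bound} We use a hypercube of densities, as in Assouad's method, and let the bits erase some of its coordinates. Cut $\Omega$ into cubes of side $h$, where $1/h$ is an integer. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\leq1$. Let $\psi_Q$ be its copy on the cube $Q$, obtained by a translation and a dilation of the variable. For $\theta=(\theta_Q)$ with entries in $\{0,1\}$, let $\mu_\theta$ have density
\[ f_\theta=1+ah^s\sum_Q\theta_Q\psi_Q. \]
For a small constant $a\leq1/2$, all these measures belong to $\PP_s$.

Suppose that $\theta$ and $\theta'$ differ exactly on a nonempty union of cubes $U$. The function $\phi=\sum_Q(\theta_Q-\theta'_Q)\psi_Q$ is $C/h$-Lipschitz and vanishes outside $U$, and $\mu_\theta(U)=\mu_{\theta'}(U)=|U|$. H\"older's inequality with respect to an optimal plan gives
\[ h^s|U|\asymp\int\phi\,(f_\theta-f_{\theta'})\lesssim h^{-1}W_p(\mu_\theta,\mu_{\theta'})\,|U|^{1-1/p}, \]
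that is,
\begin{equation}\label{eq:sep}
W_p(\mu_\theta,\mu_{\theta'})\gtrsim h^{s+1}|U|^{1/p}.
\end{equation}

Let $P_{Q,0}$ and $P_{Q,1}$ be the two possible laws of $\mu_\theta$ conditioned on $Q$, and put $b=\lceil h^{-2s}\rceil$. For $l\leq b$, the $\chi^2$ divergence of $P_{Q,1}^{\otimes l}$ from $P_{Q,0}^{\otimes l}$ is at most $(1+a^2h^{2s})^b-1\leq e^{1/2}-1<1$. Their total variation distance is then at most $1/2$. Hence there are probability measures $S,R_0,R_1$ on $Q^l$ with
\[ P_{Q,0}^{\otimes l}=\tfrac12(S+R_0),\qquad P_{Q,1}^{\otimes l}=\tfrac12(S+R_1). \]

Assign the $n$ indices to independent uniformly chosen cubes. In each cube, group the indices into blocks of size $b$, with at most one smaller block. Give extremal bits to these blocks, independently for different cubes. For each block, draw independently three configurations, of laws $S$, $R_0$ and $R_1$. None of this depends on $\theta$. Define $X^\theta$ by using, for a block in $Q$, the configuration of law $S$ if its bit is $0$, and that of law $R_{\theta_Q}$ otherwise. Any $k$ indices meet at most $k$ blocks, whose bits are conditionally independent and fair. Hence $X^\theta$ is a $k$-wise independent sample of law $\mu_\theta$.

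Let $\ZZ$ be the set of cubes in which no bit equals $1$. Draw $\theta$ uniformly, independently of the construction, and let $\theta'$ be obtained by flipping $\theta$ on $\ZZ$. Then $\theta'$ is also uniform and independent of the construction, and $X^{\theta'}=X^\theta$. By the triangle inequality,
\begin{equation}\label{eq:twopoint}
2\RR_n\geq\E W_p(\mu_\theta,\mu_{\theta'}).
\end{equation}
A light cube has at most $M=\lceil2nh^{2s+d}\rceil$ blocks. If $M^r\lesssim h^{-d}$, then Lemma \ref{lem:bits} and \eqref{eq:pz} show that $h^d\#\ZZ\geq cM^{-r}$ with probability at least $c$. By \eqref{eq:sep} and \eqref{eq:twopoint},
\[ \RR_n\gtrsim h^{s+1}M^{-r/p}. \]
For $h\asymp n^{-1/(2s+d)}$, we have $M\asymp1$. For $h\asymp n^{-1/(2s+d+d/r)}$, we have $M^r\asymp h^{-d}$. These two choices give $\RR_n\gtrsim v_n$ in all cases.

\paragraph{The logarithm at the threshold} It remains to prove that $\RR_n\gtrsim(\log n)^{1/p}n^{-1/d}$ when $s=0$ and $p=rd$. We go back to the dyadic tree and to the notation $J$, $m_j$ used for Theorem \ref{thm:emp}.

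Choose $a\in(0,1)$ with $\fmin\leq(1-a)^4$ and $(1+a)^4\leq\fmax$. Now let $\gamma_Q^0$ give weight $(1+a)2^{-d}$ to half of the children of $Q$, among which we fix a child $Q^*$, and weight $(1-a)2^{-d}$ to the others. Let $\gamma_Q^1$ be the law with $a$ replaced by $-a$. Let $I'$ be the set of levels with $n^{1/(2r+2)}\leq m_j\leq n^{1/(r+1)}$, so that $\#I'\asymp\log n$, and put $\eps_j=\frac14(4m_j)^{-r}$.

Draw independent variables $\theta_Q\in\{0,1\}$, with mean $\eps_j$ if $Q$ has level $j\in I'$ and mean $0$ otherwise. Run the tree construction with one change: in the cubes with $\theta_Q=1$, all bits are set to $0$. In the final cubes, draw the points uniformly. Given $\theta$, the sample $X$ is $k$-wise independent. Its law $\mu_\theta$ splits mass according to $\gamma_Q^0$ in the cubes with $\theta_Q=1$, and evenly in all other cubes.

For $j\in I'$ we have $\eps_j\leq n^{-1/4}$. The expected number of chains of five nested cubes with $\theta_Q=1$ is thus at most $(\#I')^5\,n\cdot n^{-5/4}$. Consequently, $\mu_\theta\in\PP_0$ with probability tending to $1$.

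For a cube $Q$ of side $\ell$, fix a $C/\ell$-Lipschitz function $\phi_Q$ with values in $[0,1]$, supported in $Q^*$, and such that $\int\phi_Q\geq c_1|Q|$, where $c_1>0$ depends only on $d$. Put $c_0=a\fmin c_1/2$. Given an estimator $\hat\mu$, call $Q$ \emph{missed} for $\theta$ if $|\int\phi_Q\,\dd(\hat\mu-\mu_\theta)|\geq c_0|Q|$. Let $N_j(\theta)$ be the number of missed cubes of level $j$. We claim that
\begin{equation}\label{eq:missed}
W_p^p(\hat\mu,\mu_\theta)\gtrsim\sum_j2^{-j(p+d)}N_j(\theta)\qquad\text{if }\mu_\theta\in\PP_0.
\end{equation}
Indeed, let $\pi$ be an optimal plan from $\mu_\theta$ to $\hat\mu$, let $Q$ be missed, and let $\eta\leq1$. A pair with $\rho(x,y)\leq\eta\ell$ contributes to $\int|\phi_Q(x)-\phi_Q(y)|\,\dd\pi$ only if $x$ is within $\ell$ of $Q$. The total contribution of these pairs is at most $C\eta|Q|$. For a small constant $\eta$, we deduce that
\[ \pi\big(\{(x,y):\ x\in Q\text{ or }y\in Q,\ \rho(x,y)>\eta\ell\}\big)\geq c_0|Q|/2. \]
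Multiply by $\ell^p$ and sum over the missed cubes. A pair is counted at most twice per level, and only at the levels with $\ell<\rho(x,y)/\eta$. Its total weight is therefore at most $4(\rho(x,y)/\eta)^p$, which proves \eqref{eq:missed}.

Fix $j\in I'$ and condition on the steps before $j$. Let $Q$ be a light cube of level $j$. By Lemma \ref{lem:bits}, the event that $\theta_Q=0$ and all bits in $Q$ vanish has probability at least $(1-\eps_j)2\eps_j\geq\eps_j$. Using independent extra randomness, select a sub-event of probability exactly $\eps_j$. Call $Q$ \emph{ambiguous} if this sub-event occurs or if $\theta_Q=1$.

Light cubes are ambiguous independently, with probability $2\eps_j$. In an ambiguous cube, all bits vanish and the two values of $\theta_Q$ are equally likely. Moreover, the moves depend on $\theta_Q$ only through the bits. So, if $\theta'$ is obtained by flipping $\theta$ on the ambiguous cubes of level $j$, then $(\theta',X)$ has the same law as $(\theta,X)$.

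Since $2^{jd}\eps_j\gtrsim1$, the bound \eqref{eq:pz} shows that, with probability at least $c$, there are at least $c2^{jd}m_j^{-r}$ ambiguous cubes and both $\mu_\theta$ and $\mu_{\theta'}$ lie in $\PP_0$. On this event, for each ambiguous $Q$, one of the two densities is $1+a$ times the other on $Q^*$. Hence $|\int\phi_Q\,\dd(\mu_\theta-\mu_{\theta'})|\geq2c_0|Q|$, and $Q$ is missed for $\theta$ or for $\theta'$. By the equality in law, the event
\[ A'_j\defeq\{\mu_\theta\in\PP_0\text{ and }N_j(\theta)\geq c2^{jd}m_j^{-r}/2\} \]
has probability at least $c/2$. On $A'_j$, the $j$th term of \eqref{eq:missed} is at least a constant times $n^{-r}$. Arguing as in \eqref{eq:crit}, we obtain
\[ \E\big[W_p(\hat\mu,\mu_\theta)\one_{\{\mu_\theta\in\PP_0\}}\big]\gtrsim(\log n)^{1/p}n^{-1/d}. \]
The left-hand side is at most the worst-case risk of $\hat\mu$ on $\PP_0$. This completes the proof of Theorem \ref{thm:minimax}.

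\paragraph{Remark 1} For $d=1$, there is no threshold among finite exponents. Lemma \ref{lem:trunc} and the computation \eqref{eq:coarse}, with $r=1$ and $s=0$, give $\E W_p(\mu_n,\mu)\lesssim n^{-1/2}\sum_{j\geq0}2^{-j/p}$ for $2\leq p<\infty$. Pairwise independence therefore guarantees the rate $n^{-1/2}$ on $\PP_0$ for every $p<\infty$.

\paragraph{Remark 2} Theorem \ref{thm:minimax} leaves a logarithmic gap in case (iii), and in case (ii) when $s>0$. In the latter case, the tree construction above does not apply, because its perturbations are piecewise constant. We do not know whether the factor $(\log n)^{1/p}$ is then needed.

\begin{thebibliography}{99}

\bibitem{akt} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem{abi} N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7:567--583, 1986.

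\bibitem{bobkov} S.~G. Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Annals of Applied Probability}, 31, 2021.

\bibitem{borda} B.~Borda. Empirical measures and random walks on compact spaces in the quadratic Wasserstein metric. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 59, 2023.

\bibitem{bordacuenin} B.~Borda and J.-C. Cuenin. Smoothing inequalities for transport metrics in compact spaces. arXiv:2510.21380, 2025.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{divol} V.~Divol. A short proof on the rate of convergence of the empirical measure for the Wasserstein distance. arXiv:2101.08126, 2021.

\bibitem{fournier} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probability Theory and Related Fields}, 162:707--738, 2015.

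\bibitem{trillos} N.~Garc\'ia Trillos and D.~Slep\v{c}ev. On the rate of convergence of empirical measures in $\infty$-transportation distance. \emph{Canadian Journal of Mathematics}, 67:1358--1383, 2015.

\bibitem{hedberg} L.~I. Hedberg. On certain convolution inequalities. \emph{Proceedings of the American Mathematical Society}, 36:505--510, 1972.

\bibitem{ledoux} M.~Ledoux. On optimal matching of Gaussian samples. \emph{Zapiski Nauchnykh Seminarov POMI}, 457:226--264, 2017.

\bibitem{nwb} J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Annals of Statistics}, 50:1519--1540, 2022.

\bibitem{patrascu} M.~P\u{a}tra\c{s}cu and M.~Thorup. On the $k$-independence required by linear probing and minwise independence. \emph{ACM Transactions on Algorithms}, 12, 2016.

\bibitem{pyy} R.~Peled, A.~Yadin and A.~Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures \& Algorithms}, 38:502--525, 2011.

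\bibitem{peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 24, 2018.

\bibitem{weedbach} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25:2620--2648, 2019.

\end{thebibliography}

\end{document}
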